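\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{{\bm x}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\operatorname{eig}_{\min}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\it Proof. }}

\begin{document}

\begin{center}
{\Large\bf What does the neural tangent kernel of PINNs converge to\\[3pt] after training?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study the neural tangent kernel (NTK) of a two-layer physics-informed neural network (PINN) of width $N$ and output factor $N^{-s}$ at the end of training. At $s=1/2$, its limit law has no atoms for the nonlinear equations considered here. Below $1/2$ it becomes discrete. For equations $\mathcal Mq+\frac\kappa2(\mathcal Dq)^2=f$, such as the potential KdV and Fisher equations, we prove under a generic condition that the normalized inverse of the trained NTK converges in law to a distribution on finitely many explicit matrices. Neither the matrices nor their probabilities depend on $s<1/2$, on $\kappa$, or on the data. The cause is that training tunes the linearized equation so as to minimize the least eigenvalue of the kernel. The same mechanism produces a deterministic limit with positive probability for the KdV equation, and for the sine-Gordon equation above an explicit coupling threshold.

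\medskip\noindent{\it Keywords:} physics-informed neural networks; neural tangent kernel; large initialization; singular perturbation; phase locking

\section{Introduction}

Neural networks are now widely used to solve partial differential equations (PDEs). In the deep Galerkin method \cite{DGM} and in PINNs \cite{PINN}, a network is trained to minimize the residual of the equation at sample points. Under gradient flow the residual vector obeys $\dot r=-\K(t)r$, where $\K$ is the NTK \cite{JGH}. For linear PDEs, the kernel of a wide network is deterministic and constant in time \cite{WYP}. Its least eigenvalue sets the training rate and has been studied closely, most recently in \cite{JW,Lyu}.

For nonlinear PDEs, Zhou and Yan \cite{ZY} treated the exponent $s$ in
\begin{equation}\label{net}
q(\bx,\theta)=\frac1{N^s}\sum_{k=1}^Na_k\tanh(w_k\cdot\bx+b_k)+b_0
\end{equation}
as a free parameter. The results closest to ours are the following.
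\begin{itemize}
\item For $1/2<s<1$, Ref.~\cite{SSC} derived a deterministic limit of the training dynamics for a class of semilinear elliptic equations, and proved its global convergence.
\item For $s=1/2$, Ref.~\cite{ZY} observed that the initial kernels of the sine-Gordon and KdV equations do not settle as $N$ grows. Ref.~\cite{BBC} proved that for nonlinear PDEs the initial kernel has a random limit and, assuming that training succeeds, does not stay constant.
\item Ref.~\cite{ZY} also trained both equations with $s<1/2$, and argued under a priori bounds on the trajectory that $\K(t)\approx\K(0)$ for $s>1/4$.
\end{itemize}

We ask what becomes of the randomness of the kernel once training is over. For $s<1/2$ the initial output has size
\[
\la=N^{1/2-s}\to\infty,
\]
so one might expect the trained kernel to depend strongly on the initialization. In fact training erases most of this dependence.

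As an example, take the potential KdV equation $q_\tau+3q_x^2+q_{xxx}=0$ with one interior point and one boundary point. (We write $\tau$ for physical time and $t$ for training time.) The network, the points and the loss weights determine a $2\times2$ matrix $S$, defined in \eqref{blocks} below. For every $s<1/2$, the least eigenvalue of $\la^{-2}\K(\infty)$ has, outside degenerate cases, exactly two limiting values: $S_{22}$ and $\emin S$. Both occur with positive probability. In the second case, the trained value of $q_x$ at the interior point tends to a constant that depends neither on the initialization nor on the boundary datum.

We know of no earlier description of the trained kernel in this range, but several ideas come from other work. The control of the parameters is the lazy-training argument of \cite{COB,OS}, applied to the factorization of the kernel used in \cite{BBC}. That eliminating a squared slack variable leaves a squared hinge is classical \cite{Ber}. The alignment of gradient trajectories with the slowest Hessian direction near a given minimizer is studied in \cite{BBMS}; here such an alignment decides which minimizer is reached. Our sine-Gordon example is related to pinning in wiggly energies \cite{Menon}.

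Section 2 gives the limit law of the trained kernel. Section 3 treats the two equations of \cite{ZY}. The proofs are in the appendices.

\section{The trained neural tangent kernel for semilinear PDEs}

We consider the problem
\begin{equation}\label{pde}
\mathcal Mq+\varphi(\mathcal Dq)=f\quad\text{in }\Omega\subset\R^d,\qquad \mathcal Bq=g\quad\text{on }\partial\Omega,
\end{equation}
where $\mathcal M,\mathcal D,\mathcal B$ are linear differential operators and $d\ge2$. There are three cases, with $\kappa>0$:
\begin{center}
\begin{tabular}{ll}
quadratic:& any $\mathcal M$, any scalar $\mathcal D$, \ $\varphi(u)=\kappa u^2/2$;\\
sine-Gordon:& $\mathcal Mq=q_{\tau\tau}-q_{xx}$, \ $\mathcal Dq=q$, \ $\varphi(u)=-\kappa\sin u$;\\
KdV:& $\mathcal Mq=q_\tau+q_{xxx}$, \ $\mathcal Dq=(q,q_x)$, \ $\varphi(\mathcal Dq)=6qq_x$.
\end{tabular}
\end{center}
The quadratic case includes the Fisher and quadratic Klein--Gordon equations. In one space dimension it also includes the potential forms of the KdV, Burgers and Kuramoto--Sivashinsky equations.

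Fix interior points $\bx_i$, $i\in I=\{1,\dots,n\}$, finitely many boundary points $\bx_j$, $j\in B\ne\emptyset$, and loss weights $\omega_i,\omega_j>0$. Set $\varphi_i=\sqrt{\omega_i}\,\varphi$ and
\[
u_i=\mathcal Dq(\bx_i),\qquad v_i=\sqrt{\omega_i}\,(\mathcal Mq-f)(\bx_i),\qquad v_j=\sqrt{\omega_j}\,(\mathcal Bq-g)(\bx_j).
\]
The residuals are $r_i=v_i+\varphi_i(u_i)$ on $I$ and $r_j=v_j$ on $B$. We assume that the linear functionals of $q$ appearing in $z=(u,v)$ are linearly independent. All parameters of \eqref{net} start as independent $\mathcal N(0,1)$ variables and follow the gradient flow of $L=\frac12|r|^2$. The NTK is $\K=(D_\theta r)(D_\theta r)^T$.

Let $\psi(w,b)$ be the vector obtained by applying these functionals to $\tanh(w\cdot\bx+b)$. For standard Gaussian $(w,b)$, define $\Sigma,G$ and the blocks $A,H,S$ by
\begin{equation}\label{blocks}
\Sigma=\E\,\psi\psi^T,\qquad
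G=\Sigma+\E\,D\psi\,D\psi^T=\begin{bmatrix}A&AH\\H^TA&S+H^TAH\end{bmatrix}.
\end{equation}
Thus $S$ is the Schur complement of the $u$-block. Decompose $G_t=\la^{-2}(D_\theta z)(D_\theta z)^T$ in the same way into $A_t,H_t,S_t$, and define the matrix $\Gamma=\Gamma(u)$ by $(\Gamma y)_i=y_i\nabla\varphi_i(u_i)$, $i\in I$. The chain rule gives
\begin{equation}\label{ker}
\la^{-2}\K(t)=S_t+(H_t+\Gamma)^TA_t(H_t+\Gamma).
\end{equation}
The following preliminary lemma ensures that the trained kernel $\K(\infty)$ exists.

\head{Lemma 2.1.} {\it The matrices $\Sigma$ and $G$ are positive definite. Let $s<1/2$. In the quadratic and sine-Gordon cases, $\theta(t)$ converges to a zero of $L$ with probability tending to one, and $\sup_t\|G_t-G\|\to0$ in probability. For $s=1/2$ this holds in all three cases with $G+\mathbf c\mathbf c^T$ in place of $G$, where $\mathbf c=\partial z/\partial b_0$.}

\pf See Appendix A.

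\medskip At the usual exponent, the randomness of the kernel stays continuous.

\head{Theorem 2.2.} {\it Let $s=1/2$. In all three cases, $u(\infty)$ converges in law to a vector with a density, and $\K(\infty)$ converges in law to a distribution without atoms.}

\pf See Appendix B.

\medskip We now describe the limits for $s<1/2$ when $\mathcal D$ is scalar. For $P\subset I$ put $J=P\cup B$, and extend vectors indexed by $J$ by zero. We use the nondegeneracy condition
\begin{itemize}
\item[(N)] For each $P\subset I$, no eigenvector of $S_{JJ}$ has a zero entry. No row of $H_{IB}$ vanishes.
\end{itemize}
Under (N) the least eigenvalue $\mu_P$ of $S_{JJ}$ is simple. Let $e^P$ be a corresponding unit eigenvector, and put
\begin{equation}\label{gamma}
\gamma_i^P=-\frac{(He^P)_i}{e_i^P},\qquad i\in P.
\end{equation}
Define $\Gamma^P$ by $(\Gamma^Py)_i=\gamma_i^Py_i$ on $P$ and $(\Gamma^Py)_i=0$ on $I\setminus P$. With $|\eta|_A^2=\eta^TA\eta$, define a symmetric matrix $\K_P$ on $\R^J$ by
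\begin{equation}\label{KP}
y^T\K_Py=y^TSy+\min_{\eta\in\R^I,\ \eta_P=0}\big|(H+\Gamma^P)y+\eta\big|_A^2 .
\end{equation}
The minimum vanishes at $y=e^P$, so $\emin\K_P=\mu_P$. Any other choice of the numbers $\gamma_i$ would give a larger least eigenvalue. Let $\mathbf C_P$ be $\K_P^{-1}$, extended by zeros to the index set $I\cup B$.

The set $P$ is selected by the piecewise linear system
\begin{equation}\label{hinge}
\dot X=-SX^+,\qquad X_i^+=\max(X_i,0)\ \ (i\in I),\qquad X_j^+=X_j\ \ (j\in B).
\end{equation}
Its solutions converge, and we put $P(X(0))=\{i\in I:X_i(\infty)=0\}$. We start it from
\[
X_N^0=\la^{-1}\big(v(0)-H^Tu(0)\big),
\]
which tends in law to the centred Gaussian vector $X^0$ with covariance $[-H^T,\mathrm{Id}]\,\Sigma\,[-H^T,\mathrm{Id}]^T$. Let $\pi_P=\PP(P(X^0)=P)$.

\head{Theorem 2.3.} {\it Consider the quadratic case with $s<1/2$, and assume {\rm(N)}. Let $X$ solve \eqref{hinge} with $X(0)=X_N^0$, and let $P=P(X_N^0)$. Then, in probability as $N\to\infty$,
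\begin{equation}\label{main}
\la^2\K(\infty)^{-1}-\mathbf C_P\to0,\qquad \la^{-2}\emin\K(\infty)-\mu_P\to0,
\end{equation}
and
\begin{equation}\label{values}
\max_{i\in P}\big|\varphi_i'(u_i(\infty))-\gamma_i^P\big|\to0,\qquad
\max_{j\in I\setminus P}\big|\la^{-1}\varphi_j(u_j(\infty))+X_j(\infty)\big|\to0 .
\end{equation}
In particular, $\la^2\K(\infty)^{-1}$ converges in law to $\sum_{P\subset I}\pi_P\,\delta_{\mathbf C_P}$. This law has at least $n+1$ and at most $2^n$ atoms, and does not depend on $s,\kappa,f,g$.}

\pf See Appendix C.

\head{Remark 1.} The order of growth of the trained kernel is itself random. For $i\in I$, the entry $\K_{ii}(0)$ has order $\la^4$. By \eqref{ker} and \eqref{values}, $\K_{ii}(\infty)$ has order $\la^2$ if $i\in P$ and $\la^3$ otherwise, and both events have positive limiting probability. So no deterministic normalization of $\K_{ii}(\infty)$ has a limit law on $(0,\infty)$. This is why the theorem is stated for the inverse.

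\head{Remark 2.} The residual decays at a rate of at least $c\la^2$, so the theorem also holds with any fixed training time $T>0$ in place of $\infty$. For Gaussian initialization, the approximation $\K(T)\approx\K(0)$ of \cite{ZY} therefore fails for these equations at every $s<1/2$. The factor $G_t$ in \eqref{ker} does freeze, but $\Gamma$ does not.

\medskip Finally, condition (N) is generic.

\head{Proposition 2.4.} {\it Let $n\ge2$, let $\mathcal M$ have constant coefficients, and let $\mathcal Dq=q$ or $\mathcal Dq=q_x$. For fixed boundary points, {\rm(N)} holds for Lebesgue almost every choice of interior points and loss weights.}

\pf See Appendix E.

\section{Some examples}

The equations studied in \cite{ZY} are not covered by Theorem 2.3. For each of them we identify a deterministic limit that is reached with positive probability.

\subsection{The trained NTK of the sine-Gordon equation}

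Assume that $\mu_I=\emin S$ is simple and that $e_i^I\ne0$ for all $i\in I$, as is the case under (N). Put
\[
\kappa_c=\max_{i\in I}|\gamma_i^I|/\sqrt{\omega_i}.
\]

\head{Theorem 3.1.} {\it Let $s<1/2$. Then $\la^{-2}\K(0)$ converges in law to a distribution without atoms. Moreover:

{\rm(i)} If $\kappa>\kappa_c$, there are events $E_N$ with $\liminf\PP(E_N)>0$ on which $\la^{-2}\K(\infty)\to\K_I$ uniformly. In particular, the least eigenvalue tends to $\mu_I$ on these events.

{\rm(ii)} If $\kappa<\kappa_c$, there is $c>0$ such that $\inf_t\la^{-2}\emin\K(t)\ge\mu_I+c$ with probability tending to one.}

\pf See Appendix D.

\medskip By \eqref{ker}, $\mu_I$ is a lower bound for the normalized spectrum, whatever the nonlinearity. Thus $\kappa_c$ is the exact threshold above which training can attain this bound.

The equation of \cite{ZY} has $\kappa=1$, and whether it falls under (i) depends on the points and weights. For instance, take one interior point on the line $x=\tau$ and prescribe $q$ at the origin. The symmetry $x\leftrightarrow\tau$ makes $S$ diagonal and $H_{11}=0$. For small $\omega_1$ this gives $\kappa_c=0$, so $\kappa_c<1$ for all nearby configurations.

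\subsection{The trained NTK of the KdV equation}

Here $u_i=(q(\bx_i),q_x(\bx_i))\in\R^2$, and no threshold appears. We assume:
\begin{itemize}
\item[(N$'$)] The least eigenvalue $\mu$ of $S_{BB}$ is simple, and for its unit eigenvector $e$ the vector $h=He$ has no zero entry.
\end{itemize}
When $\mathcal Bq=q$, this holds for almost all interior points and weights (Appendix E). Write $h_i=(h_{i1},h_{i2})$, and define $\K_*$ on $\R^B$ by
\[
y^T\K_*y=y^TSy+\min_{\alpha\in\R^I}\big|Hy+(\alpha_ih_i)_{i\in I}\big|_A^2 .
\]
Its least eigenvalue is $\mu$. Let $\mathbf C_*$ be $\K_*^{-1}$ extended by zeros.

\head{Theorem 3.2.} {\it Let $s<1/2$ and assume {\rm(N$'$)}. There are events $E_N$ with $\liminf\PP(E_N)>0$ on which $\theta(t)$ converges to a zero of $L$ and, uniformly,
\[
\frac{q_x(\bx_i,\theta(\infty))}{q(\bx_i,\theta(\infty))}\to\frac{h_{i1}}{h_{i2}}\quad(i\in I),\qquad \la^2\K(\infty)^{-1}\to\mathbf C_* .
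\]}

\pf See Appendix D.

\medskip On these events the network fits all the data exactly. Yet its logarithmic derivative at every interior point is fixed by the architecture, the points and the loss weights alone.

\section{Conclusions and discussions}

The exponent $s=1/2$ separates two kinds of trained kernel. At $s=1/2$ the limit law is continuous. Below it, the residual decays through an unbounded range of scales, and there is time for the linearized equation to lock onto coefficients that make this decay as slow as possible. In the quadratic case the inverse kernel then retains only one piece of information about the initialization, the subset $P$ of the collocation points.

For the sine-Gordon and KdV equations we have found one atom. We have not determined its mass or the rest of the law. All results concern gradient flow, one hidden layer and a fixed finite set of points.

\head{Appendix A. \ Proof of Lemma 2.1}

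\medskip\noindent{\it Positivity.} Suppose that a finitely supported distribution $\nu$ annihilates $\tanh(w\cdot\bx+b)$ for all $(w,b)$. Differentiating in $w$ at $w=0$ shows that $\nu$ annihilates every monomial, so $\nu=0$. Hence $G\succeq\Sigma\succ0$.

\smallskip\noindent{\it Good initial points.} Put $Z=z/\la$. Then
\[
Z(\theta)=N^{-1/2}\sum_ka_k\psi(w_k,b_k)+\la^{-1}(b_0\mathbf c-\mathbf d),
\]
where $\mathbf d$ contains the data. Let $Z_a=\partial Z/\partial a$, and let $\mathcal O=\Delta_\theta-\theta\cdot\nabla_\theta$ be the Ornstein--Uhlenbeck operator. Then $\mathcal OZ$ has the same form as $Z$, with $\mathcal O\psi-\psi$ in place of $\psi$. For $s<1/2$, let $\Theta_N$ be the set of $\theta$ with
\[
|\theta|_\infty\le\log N,\qquad |Z|+|\mathcal OZ|\le C_0,\qquad \|Z_aZ_a^T-\Sigma\|+\|DZ\,DZ^T-G-\la^{-2}\mathbf c\mathbf c^T\|\le N^{-1/4}.
\]
Use the same definition for $s=1/2$, and from then on read $G+\mathbf c\mathbf c^T$ for $G$ in that case. By Gaussian tail bounds and Chebyshev's inequality, $\liminf_N\PP(\Theta_N)\to1$ as $C_0\to\infty$.

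In all the appendices we fix $C_0$ and take $\theta(0)\in\Theta_N$. The constants $c,C>0$ do not depend on $N$, and $o(\cdot)$ refers to $N\to\infty$.

The Hessian $D^2Z$ is block diagonal in the neurons, and the derivatives of $\psi$ grow polynomially. On any ball of fixed radius about $\theta(0)$ we therefore have
\begin{equation}\label{lazy}
\|D^2Z\|\le N^{-1/2}(\log N)^C,\qquad DZ\,DZ^T=G+o(1),\qquad |\mathcal OZ|\le(\log N)^C .
\end{equation}
Given the hidden parameters, $Z(\theta(0))$ is Gaussian. Hence its law converges in total variation to a nondegenerate Gaussian law, which is $\mathcal N(0,\Sigma)$ when $s<1/2$.

\smallskip\noindent{\it The flow.} From now on we measure time in units of $\la^{-2}$, and $\nabla L=(\Gamma r,r)$ denotes the gradient in $z$. Then $\dot\theta=-\la^{-1}DZ^T\nabla L$ and $\dot z=-G_t\nabla L$. With $\xi=(H_t+\Gamma)r$ and $Q=\xi^TA_t\xi$, this reads
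\begin{equation}\label{flow}
\dot u=-A_t\xi,\qquad \dot v=H_t^T\dot u-S_tr,\qquad \dot L=-r^TS_tr-Q .
\end{equation}
As long as \eqref{lazy} applies, $|\nabla L|^2\asymp|r|^2+Q$ and
\begin{equation}\label{slope}
-\frac{d|r|}{dt}\ge c\,\frac{|\nabla L|^2}{|r|},\qquad |\dot z|+\la|\dot\theta|\le C|\nabla L| .
\end{equation}
Since $|\nabla L|\ge|r|$, the residual decays exponentially, and
\begin{equation}\label{length}
\int_t^\infty|\nabla L|\le C|r(t)|,\qquad \int_t^\infty|\nabla L|^2\le C|r(t)|^2 .
\end{equation}
(At first the integrals run only up to the exit time from the ball.)

It suffices to show that $\int_0^\infty|\nabla L|\le C\la$, with $C$ independent of the radius. Then $\theta$ has bounded length and never leaves a sufficiently large ball. For $s=1/2$, and in the sine-Gordon case, this follows from $|r(0)|\le C\la$.

In the quadratic case $|r(0)|\le C\la^2$. Let $t_0$ be the first time at which $|r|_\infty\le2|v|_\infty$. Before $t_0$, the largest residual has an interior index $i$, and $\varphi_i(u_i)\ge|r_i|/2$. Hence $|\nabla L|\ge c|r|^{3/2}$. By \eqref{slope}, $\int_0^{t_0}|\nabla L|\le C|r(0)|^{1/2}\le C\la$, and $d|r|/dt\le-c|r|^2$ on $[0,t_0]$. It follows that $|r(t_0)|\le C|v(t_0)|\le C\la$, and \eqref{length} completes the proof. \qed

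\smallskip In the quadratic case we have also obtained
\begin{equation}\label{apriori}
|v|\le C\la,\qquad |r(t)|+|u(t)|^2\le C\la+\frac{C}{t+\la^{-2}} .
\end{equation}

\head{Appendix B. \ Proof of Theorem 2.2}

\medskip Let $\Pi(z_0)$ be the final value of $u$ for the flow $\dot z=-G\nabla L$ started at $z_0$. Gronwall's inequality on bounded time intervals, and \eqref{length} for the tails, give $u(\infty)-\Pi(z(0))\to0$ in probability.

In the coordinates $(u,r)$ this flow is $\dot u=-A(H+\Gamma)r$, $\dot r=-K(u)r$, where
\[
K(u)=S+(H+\Gamma(u))^TA(H+\Gamma(u))\succeq c\,\mathrm{Id}.
\]
Locally uniformly in $z_0$, the vector $u$ stays bounded and $|r|\le Ce^{-ct}$. A solution $(u',r')$ of the variational equation therefore satisfies
\[
|\dot u'|\le C|r'|+Ce^{-ct}|u'|,\qquad \frac d{dt}|r'|\le-c|r'|+Ce^{-ct}|u'| .
\]
So $|u'|+e^{ct/2}|r'|$ is bounded, and $u'$ converges locally uniformly. Thus $\Pi$ is $C^1$ (for general results of this kind see \cite{Fal}).

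Since $\Pi(u,0)=u$, the map $\Pi$ is a submersion near $\{r=0\}$. Being invariant under the flow, it is a submersion everywhere. It therefore maps a nondegenerate Gaussian law to a law with a density. Finally, $K(u)_{11}$ is a nonconstant analytic function of $u$ in each of the three cases, so its level sets are null. \qed

\head{Appendix C. \ Proof of Theorem 2.3}

\medskip Rescaling the coordinates $u_i$ changes none of $S$, $X_N^0$, $\K_P$ or (N), so we take $\varphi_i(u_i)=u_i^2/2$. Put $R_N=r/\la$, $X_N=v/\la$ and $\Phi(X)=\frac12|X^+|^2$. Integrating the equation for $v$ in \eqref{flow} and using \eqref{apriori}, we get
\begin{equation}\label{integral}
X_N(t)=X_N^0-S\int_{1/\la}^tR_N+o(1)\qquad\text{uniformly in }t\ge1/\la .
\end{equation}
We need four lemmas. The first concerns \eqref{hinge} alone. The next two show that $R_N\approx X^+$; the difficulty is to exclude the unstable branch $u_i\approx0$, $v_i<0$. The fourth describes the end of training.

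\head{Lemma C.1.} {\it Almost every $X(0)$ is regular, in the following sense.

{\rm(R1)} No interior coordinate vanishes at $t=0$. If $X_i(t)=0$ with $i\in I$, then no other interior coordinate vanishes at that time, $(SX^+)_i\ne0$, and $(HX^+)_i\ne0$.

{\rm(R2)} With $P=P(X(0))$, we have $X_j(\infty)<0$ on $I\setminus P$ and $X^+/|X^+|\to e^P$, for a choice of the sign of $e^P$ that makes it positive on $P$.

The map $P(\cdot)$ is constant near each regular point. Each set with at most one element is its value on a nonempty open set.}

\pf Since $\dot\Phi\le-c\Phi$, solutions converge, $|X-X(\infty)|\le C|X^+|$, and $X(\infty)$ is continuous in $X(0)$. The flow is locally Lipschitz in both directions of time. Condition (N) with $P=\{i\}$ gives $S_{iB}\ne0$. So a solution violating (R1) starts on a coordinate hyperplane or meets one of finitely many subspaces of codimension two. Such initial points form a null set. So do the equilibria.

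Let $I_0=\{i\in I:X_i(\infty)=0\}$. For large $t$, the vector $X-X(\infty)$ follows the gradient flow, in the metric $S^{-1}$, of the 2-homogeneous function
\[
\Phi_0(\zeta)=\tfrac12\sum_{i\in I_0\cup B}(\zeta_i^+)^2 .
\]
Its normalization $\zeta(t)$ follows the gradient flow of $\Phi_0$ on the unit sphere of that metric, and $\Phi_0(\zeta)\ge c$. The limit set of $\zeta(t)$ is therefore connected and consists of points with $S\nabla\Phi_0(\zeta)=\nu\zeta$, $\nu>0$. At such a point $\nabla\Phi_0(\zeta)$ is an eigenvector of $S_{JJ}$, where $J=B\cup\{i\in I_0:\zeta_i\ge0\}$. By (N), $\zeta_i\ne0$ on $I_0$.

Hence the signs of the $X_i$, $i\in I$, are eventually constant. Let $P$ be the set of eventually positive ones, and $J=P\cup B$. For a large integer $k$ and $t\geq k$,
\[
X_J(t)=e^{-(t-k)S_{JJ}}X_J(k),\qquad X_j(\infty)=X_j(k)-S_{jJ}S_{JJ}^{-1}X_J(k)\quad(j\notin J).
\]
So $P=I_0$ and (R2) holds, unless $X(k)$ lies in one of finitely many hyperplanes. This excludes another null set.

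Finally, let $e^P$ be positive on $P$; this can always be arranged if $|P|\le1$. Consider the open set where $X_J/|X_J|$ is close to $e^P$ and $X_j<-C|X_J|$ for $j\notin J$. By the same formulas, $P(\cdot)=P$ on this set. A solution satisfying (R2) enters it. \qed

\head{Lemma C.2.} {\it In probability, $\displaystyle\min_{1/\la\le t\le\la^{-1/4}}|R_N(t)-(X_N^0)^+|\to0$.}

\pf We may assume that $X_N^0$ lies in a fixed compact set on which no interior coordinate vanishes. On the stated interval, $X_N=X_N^0+o(1)$ by \eqref{integral}. The vector $\tilde u=u/\sqrt\la$ is bounded, has speed at most $C\la$, and satisfies
\[
\la^{-3/2}\partial_{u_i}L=\tilde u_i\big(X_{N,i}^0+\tilde u_i^2/2\big)+o(1).
\]
The leading terms have finitely many common zeros $\bar u$, which are uniformly separated. Call a zero {\it bad} if $\bar u_i=0$ and $X_{N,i}^0<0$ for some $i$.

Fix a small $\eps$. By \eqref{length}, $\tilde u$ spends a time at most $C_\eps/\la$ outside the $\eps/2$-neighbourhoods of the zeros, and so travels a distance at most $C_\eps$ there. Put $t_k=\la^{-1/2}(\log\la)^k$. During each interval $[t_k,t_{k+1}]$ it visits one of these neighbourhoods. It then either stays within $\eps$ of that zero for the whole interval, or travels at least $\eps/2$ outside the neighbourhoods. So the first alternative holds for some $k\le k_\eps$. If that zero is not bad, then $|R_N(t_k)-(X_N^0)^+|\le C\eps$.

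Cover the compact set by finitely many $\eps$-balls. It remains to prove the following, for fixed $k$, a fixed centre $\bar X$ and a bad zero $\bar u$ of $\bar X$: the set $\mathcal C\subset\Theta_N$ of initial points for which
\begin{equation}\label{box}
|\tilde u-\bar u|+|X_N-\bar X|\le C\eps\quad\text{on }[t_k,t_{k+1}]
\end{equation}
has probability tending to zero. This is a quantitative form of saddle avoidance (compare \cite{LSJR}). Let $\mathcal C'$ be the image of $\mathcal C$ under the flow at time $t_k$, and write $\PP$ also for the standard Gaussian measure on parameter space.

\smallskip{\it The set $\mathcal C'$ is thin.} On the convex set of points $z$ described by \eqref{box},
\[
\nabla^2L=\la(\mathsf D+O(\eps)),\qquad \mathsf D=\operatorname{diag}\big(\bar X_i+\tfrac32\bar u_i^2\big)\oplus0 .
\]
The diagonal entries of the $u$-block are bounded away from zero, and one of them, say the $i$th, is negative. Let $\mathbf 1_i$ be the coordinate vector of $u_i$, and let $\mathbf n$ be the unit vector in the $a$-variables parallel to $Z_a^T(Z_aZ_a^T)^{-1}\mathbf 1_i$. It depends only on the hidden parameters.

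Take two points of $\mathcal C'$ that differ by $\sigma\mathbf n$ with $|\sigma|\le1$. Let $\mathsf J$ be the value of $DZ$ at one of them, and let $y(t)$, $t\ge t_k$, be the difference of their trajectories. This difference stays bounded. By \eqref{lazy} and $|\nabla L|\le C\la^{3/2}$,
\[
\dot y=-\la\big(\mathsf J^T\mathsf D\mathsf J\,y+O(\eps|y|)\big)\quad\text{on }[t_k,t_{k+1}].
\]
Since $\mathsf J\mathsf J^T=G+o(1)$, the symmetric matrix $\mathsf J^T\mathsf D\mathsf J$ is bounded and its nonzero eigenvalues are bounded away from zero. Moreover $\mathbf n^T\mathsf J^T\mathsf D\mathsf J\mathbf n\le-c$. Its negative spectral projection $\Pi_-$ therefore satisfies $|\Pi_-\mathbf n|^2\ge2\beta$, with $\beta>0$ independent of $\eps$.

For small $\eps$, the quantity $F=|\Pi_-y|^2-\beta|y|^2$ obeys
\[
\dot F\ge\la\big(c|\Pi_-y|^2-C\eps|y|^2\big)\ge c\la F,\qquad F(t_k)\ge\beta\sigma^2 .
\]
As $F$ is bounded, $|\sigma|\le Ce^{-c\la t_{k+1}}$. Integrating first along the lines parallel to $\mathbf n$ gives $\PP(\mathcal C')\le Ce^{-c\la t_{k+1}}$.

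\smallskip{\it Pulling back.} The parameters follow the gradient flow of $\la^{-2}L(\la Z)$. By Liouville's formula, the logarithm of the Jacobian of this flow with respect to Gaussian measure is
\[
-\int_0^{t_k}\mathcal O\big[\la^{-2}L(\la Z)\big]\,dt=-\int_0^{t_k}\Big(\operatorname{tr}(G_t\nabla^2L)+\la^{-1}\nabla L\cdot\mathcal OZ\Big)dt .
\]
We have $\|\nabla^2L\|\le C(\la+|r|)$ and $\int|\nabla L|\le C\la$. By \eqref{lazy} and \eqref{apriori}, the modulus of this logarithm is at most $C\la t_k+(\log N)^C\le C\la t_k$. Hence
\[
\PP(\mathcal C)\le C\exp(C\la t_k-c\la t_{k+1})\to0 . \qquad\qed
\]

\head{Lemma C.3.} {\it Consider a sequence of trajectories for which $X_N^0$ tends to a regular point $X(0)$. Suppose that $R_N(t_N)\to X(0)^+$ for some times $1/\la\le t_N\to0$. Then, for each $T$, we have $X_N-X\to0$ and $R_N-X^+\to0$ uniformly on $[t_N,T]$.}

\pf By \eqref{integral} and Helly's theorem, we may pass to a subsequence along which $X_N$ tends uniformly to a Lipschitz curve $\bar X$, and the decreasing functions $\frac12|R_N|^2$ converge pointwise on $(0,T]$. Write their limit as $\Phi(\bar X)+E$. Since $R_{N,i}\ge X_{N,i}$ on $I$,
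\begin{equation}\label{excess}
\tfrac12|R_N|^2-\Phi(X_N)\ge\tfrac12|R_N-X_N^+|^2 .
\end{equation}
Thus $E\ge0$. Setting $E(0)=0$, monotonicity gives
\begin{equation}\label{nojump}
E(t')\le E(t)+C(t'-t)\qquad(0\le t<t').
\end{equation}
By \eqref{length}, $\int_{t_N}^T(R_{N,i}-X_{N,i})R_{N,i}^2\le C/\la$. Along a further subsequence the integrand tends to zero almost everywhere. At almost every $t$, a limit point $\bar R$ of $R_N(t)$ therefore has, for each $i$, either $\bar R_i=\bar X_i^+$ or $\bar R_i=\bar X_i<0$. Call $i$ {\it exceptional} in the second case. Then $E(t)$ is the sum of $\frac12\bar X_i(t)^2$ over the exceptional indices.

Let $T_*$ be the largest time such that $E=0$ on $[0,T_*]$; it exists by \eqref{nojump}. On this interval $\bar X=X$, by \eqref{integral} and \eqref{excess}. Suppose that $T_*<T$. We show that no index is exceptional just after $T_*$. Then $E=0$ almost everywhere there, hence everywhere by \eqref{nojump}, a contradiction.

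Since $E(t)\le C(t-T_*)$, only an index with $X_i(T_*)=0$ needs to be considered. By (R1) it is unique, $T_*>0$, and $\dot X_i(T_*)\ne0$. By \eqref{excess} and the monotonicity of $|R_N|$, for small $\delta$ and large $N$,
\begin{equation}\label{near}
|R_N-X^+(T_*)|\le C\sqrt\delta\quad\text{on }[T_*-\delta,T_*+\delta].
\end{equation}
So $\bar X$ has derivative $\dot X(T_*)$ at $T_*$. If $\dot X_i(T_*)>0$, then $\bar X_i>0$ just after $T_*$, and $i$ is not exceptional.

Now let $\dot X_i(T_*)<0$. We show that $r_i$ stays positive through the crossing. Put $m_j=r_j+u_j^2/2=2r_j-v_j$ for $j\in I$, and $y=(H_t+\Gamma)^T\dot u$. By \eqref{flow}, $\dot r=y-S_tr$ and
\[
\dot Q=\xi^T\dot A_t\xi-2\dot u\cdot\dot H_tr-2\sum_{j\in I}r_j\dot u_j^2-2\big(|y|^2-y\cdot S_tr\big).
\]
Here $|y|^2-y\cdot S_tr\ge\frac12\sum_ju_j^2\dot u_j^2-C(Q+|r|^2)$, and $\|\dot G_t\|\le C\sqrt\la$ by \eqref{lazy} and \eqref{slope}. Whenever all $m_j\ge c\la^{2/3}$, it follows that
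\begin{equation}\label{Q}
\dot Q\le-c\la^{2/3}Q+C\la^{5/2}.
\end{equation}
Fix a small $\delta$. By \eqref{near} and (R1), on $[T_*-\delta,T_*+\delta]$ we have $m_j\ge c\la$ for $j\ne i$, and $|(H_tr)_i|\ge2c_0\la$ for some $c_0>0$. On $[T_*-\delta,T_*-\delta/2]$ we also have $m_i\ge r_i\ge v_i\ge c\la$. Since $Q\le C\la^3$, inequality \eqref{Q} gives $Q\le C\la^{11/6}$ at time $T_*-\delta/2$.

From then on, as long as $|\xi|\le c_0\la$, we have
\[
|u_ir_i|=|\xi_i-(H_tr)_i|\ge c_0\la .
\]
So $r_i$ stays positive, and $m_i\ge|u_ir_i|^{2/3}\ge c\la^{2/3}$ by the AM--GM inequality. Then \eqref{Q} keeps $Q\le C\la^{11/6}$, so $|\xi|$ never reaches $c_0\la$. Hence $r_i>0$ up to $T_*+\delta$, and $i$ is not exceptional.

Thus $T_*=T$. Monotone functions with a continuous limit converge uniformly, so \eqref{excess} gives the uniform convergence of $R_N$. The limit does not depend on the subsequence. \qed

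\medskip The last lemma uses only \eqref{flow}--\eqref{length} and $G_t=G+o(1)$, and applies to all three equations. Let $B\subset J\subset I\cup B$. Suppose that the least eigenvalue $\mu$ of $S_{JJ}$ is simple, with unit eigenvector $e$. For given functions $\Psi_N$, put
\[
\rho=\frac r{|r|},\qquad \chi=\frac Q{|r|^2},\qquad W=He\cdot u+e\cdot(r-v)-\Psi_N(v),\qquad Y=\frac12|\rho-e|^2+\frac W{|r|}.
\]

\head{Lemma C.4 (locking).} {\it Let $c_1>0$, and let $\eps>0$ be sufficiently small in terms of $c_1$ and $G$. Consider a sequence of trajectories, times $T_N$ with $Y(T_N)\le\eps$, and numbers $0<\ell_N=o(|r(T_N)|)$. Suppose that, uniformly for $t\ge T_N$:

{\rm(a)} $r_j=o(|\nabla L|)$ for $j\notin J$, \ $\nabla\Psi_N=o(1)$, \ and $W=W_0+o(|r|)$ with $W_0\ge0$;

{\rm(b)} if $|\rho-e|\le c_1$, then $\chi+|\rho-e|^2\ge c_1W_0/(W_0+\ell_N)-o(1)$.

\noindent Then, for large $N$, $Y\le\eps$ as long as $|r|\ge\ell_N/\eps$, and $W_0=o(\ell_N)$ uniformly afterwards. If the hypotheses hold only up to some later time, the conclusions hold up to that time.}

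\pf Put $\Xi=\chi+\rho_J^T(S_{JJ}-\mu)\rho_J\ge0$. The vector $Se-\mu e$ is supported outside $J$. So \eqref{flow} and (a) give
\[
\frac d{dt}(W-e\cdot r)=\mu\,e\cdot r+o(|\nabla L|),\qquad \frac d{dt}|r|=-(\mu+\Xi)|r|+o(|\nabla L|).
\]
Now $Y|r|=|r|+W-e\cdot r$ and $|\nabla L|\le C|r|\sqrt{1+\Xi}$. Hence
\begin{equation}\label{lyap}
\frac d{dt}\big(Y|r|\big)\le o(|\nabla L|),
\end{equation}
and, while $Y$ is bounded,
\[
\dot Y=\mu\frac W{|r|}-(1-Y)\,\Xi+o\big(\sqrt{1+\Xi}\,\big).
\]
Suppose that $Y\le2\eps$ and $|r|\ge\ell_N/\eps$. Then $|\rho-e|^2\le5\eps$ and $W_0+\ell_N\le4\eps|r|$. The spectral gap and (a) give $|\rho-e|^2\le C\Xi+o(1)$. Then (b) gives $W_0/|r|\le C\eps\,\Xi+o(1)$. For small $\eps$ we conclude that
\begin{equation}\label{decay}
\dot Y\le-\tfrac12\Xi+o(1)\le-cY+o(1).
\end{equation}
So $Y\le\eps$ up to the time $T'$ at which $|r|=\ell_N/\eps$.

As $Y\ge-o(1)$, inequality \eqref{decay} also yields $\int_{T_N}^{T'}\Xi\le C(1+T'-T_N)$. The same bound then holds for $\log(|r(T_N)|/|r(T')|)$, which tends to infinity. So $T'-T_N\to\infty$, and $Y(T')=o(1)$ by \eqref{decay}. For $t\ge T'$, \eqref{lyap} and \eqref{length} give $W_0\le Y|r|+o(|r|)\le o(\ell_N)$. \qed

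\medskip\noindent{\it Proof of Theorem 2.3.} By Lemma C.1 and convergence in total variation, $X_N^0$ lies in a compact set of regular points with probability as close to one as we like. By Lemma C.2 and a subsequence argument, it suffices to prove \eqref{main} and \eqref{values} for a sequence of trajectories as in Lemma C.3. For such a sequence $P(X_N^0)=P(X(0))=:P$ for large $N$. Let $e=e^P$ be as in (R2), and write $\gamma_i=\gamma_i^P$.

Fix a large $T$. By \eqref{length}, $|r|+|v-v(T)|\le C|r(T)|$ for $t\ge T$. By Lemma C.3 and (R2), it follows that
\[
-v_j\ge c\la,\qquad u_j^2\ge c\la\qquad(j\in I\setminus P,\ t\ge T).
\]
In particular each such $u_j$ has a constant sign $\sigma_j$. We apply Lemma C.4 with $T_N=T$, $\ell_N=1$ and
\[
\Psi_N=-\frac12\sum_{i\in P}e_i\gamma_i^2+\sum_{j\in I\setminus P}(He)_j\,\sigma_j\sqrt{-2v_j},\qquad W_0=\frac12\sum_{i\in P}e_i(u_i-\gamma_i)^2 .
\]
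Condition (a) holds because $|r_j|\le|\nabla L|/|u_j|$ and $|u_j|-\sqrt{-2v_j}=O(|r|/\sqrt\la)$. For $i\in P$, definition \eqref{gamma} gives
\[
\xi_i/|r|=\rho_i(u_i-\gamma_i)+O(|\rho-e|)+o(1).
\]
This proves (b), with $c_1$ independent of $T$. At time $T$ we have $u_i^2/2=r_i-v_i=o(\la)$ on $P$, so $W/|r|=o(1)$. By (R2), $Y(T)\le\eps$ if $T$ was chosen large enough.

The lemma gives $u_i(\infty)\to\gamma_i$ on $P$. For $j\in I\setminus P$,
\[
\frac{u_j(\infty)^2}{2\la}=-\frac{v_j(\infty)}\la=-X_j(T)+O(|X^+(T)|)+o(1).
\]
Letting $T\to\infty$ proves \eqref{values}.

Next divide the $j$th row and column of \eqref{ker} by $u_j(\infty)$, for each $j\in I\setminus P$. The resulting matrix tends to the Gram matrix, with respect to $G$, of the independent linear forms
\[
u_j\ \ (j\in I\setminus P),\qquad v_i+\gamma_iu_i\ \ (i\in P),\qquad v_j\ \ (j\in B).
\]
Its Schur complement on $J$ is \eqref{KP}. Inverting and undoing the scaling gives $\la^2\K(\infty)^{-1}\to\mathbf C_P$. Taking norms gives the limit of the least eigenvalue.

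The matrices $\mathbf C_P$ have distinct supports, and $\pi_P>0$ for $|P|\le1$ by Lemma C.1. Both $\mathbf C_P$ and $\pi_P$ are determined by $G$ and $\Sigma$, which do not involve $s,\kappa,f,g$. \qed

\head{Appendix D. \ Proofs of Theorems 3.1 and 3.2}

\medskip\noindent{\it Proof of Theorem 3.1.} The law of $Z(\theta(0))$ converges in total variation to a law with a density. By the Riemann--Lebesgue lemma, $u(0)$ modulo $2\pi$ is asymptotically uniform and independent of $Z(\theta(0))$. So $\la^{-2}\K(0)$ converges in law to $K(u)=S+(H+\Gamma(u))^TA(H+\Gamma(u))$ with uniform $u$. This law has no atoms, as in Appendix B.

Let $e=e^I$. We have $\emin K(u)\ge\mu_I$, with equality only if $(H+\Gamma(u))e=0$. This means $-\kappa\sqrt{\omega_i}\cos u_i=\gamma_i^I$ for all $i$, which is impossible when $\kappa<\kappa_c$. Compactness of the torus and Lemma 2.1 give (ii).

Let $\kappa>\kappa_c$. Each equation $\varphi_i'(u_i^*)=\gamma_i^I$ has two solutions modulo $2\pi$, with opposite nonzero values of $\varphi_i''$. Choose the one with $e_i\varphi_i''(u_i^*)>0$. Take $J=I\cup B$, and let $\Psi_N$ be the constant that makes $W(u^*)=0$. Then $W$ is a function of $u$ with a nondegenerate local minimum at $u^*$. On a small ellipsoid $|u-u^*|_{A^{-1}}\le\delta$,
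\[
W\asymp|\nabla W|^2\asymp(u-u^*)\cdot\nabla W\asymp|u-u^*|^2,\qquad \xi/|r|=\nabla W+O(|\rho-e|)+o(1).
\]
So (a) and (b) of Lemma C.4 hold there, with $W_0=W$ and $\ell_N=1$.

Take $\eps\ll\delta^2$. Let $E_N\subset\Theta_N$ be the event that $|v(0)/\la-e|<\eps$ and that $u(0)$ lies in the interior of a $2\pi\mathbb Z^n$-translate of the ellipsoid. For large $C_0$ its probability is bounded below. By periodicity we may ignore the translation. On $E_N$ we have $Y(0)\le\eps$, so the lemma applies with $T_N=0$ until $u$ leaves the ellipsoid.

This never happens. While $|r|\ge1/\eps$ we have $|\rho-e|\le2\sqrt\eps$, so on the boundary of the ellipsoid
\[
\frac12\frac d{dt}|u-u^*|_{A^{-1}}^2\le-|r|\big(c\delta^2-C\delta\sqrt\eps-o(1)\big)<0 .
\]
Afterwards $W=o(1)$. Hence $u(\infty)\to u^*$, and \eqref{ker} gives (i). \qed

\medskip\noindent{\it Proof of Theorem 3.2.} Rescale the coordinates of $u$ by nonzero factors, and change the signs of some $v_i,r_i$ with $i\in I$, so that
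\[
r_i=v_i+u_{i1}u_{i2},\qquad h_{i1},h_{i2}>0 .
\]
The products $p_{ik}=h_{ik}u_{ik}$ are unchanged, and we must show that $p_{i1}/p_{i2}\to1$ at $t=\infty$. For a large constant $\Lambda$, let $Z_*$ be the point with $u_i=(1,0)$ and $v_i=-\Lambda^2$ on $I$, and $v_B=\Lambda e$. Let $E_N\subset\Theta_N$ be the event $|Z(\theta(0))-Z_*|<\delta$, where $\delta$ is small in terms of $\Lambda$. For large $C_0$ its probability is bounded below. In this proof $c,C$ do not depend on $\Lambda$.

Let $T_N$ be the first time at which $|r_I|\le\la$. Before $T_N$, and as long as $|Z-Z_*|\le1/2$,
\[
|\nabla L|\ge\la|r_I|/2\ge c\la|r|/\Lambda .
\]
By \eqref{slope}, both $z$ and $\la\theta$ travel at most $C\Lambda|r(0)|/\la\le C\Lambda(\delta\la+\Lambda^2)\le\la/4$ in this period. So $|Z-Z_*|\le1/2$ at time $T_N$, and $r(T_N)=\la(\Lambda e+O(1))$.

By \eqref{length}, the remaining length is at most $C\Lambda\la$. As in Appendix A, \eqref{lazy} then holds for all time and $\theta(t)$ converges to a zero of $L$. For $t\ge T_N$, both $-v_i$ and $u_{i1}u_{i2}=r_i-v_i$ lie between $\Lambda^2\la/2$ and $2\Lambda^2\la$. Since $u_{i1}(T_N)>0$, all $p_{ik}$ are positive from then on.

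We apply Lemma C.4 with $J=B$, $\ell_N=C\Lambda\sqrt\la$ and
\[
\Psi_N=2\sum_{i\in I}\sqrt{-h_{i1}h_{i2}v_i},\qquad W_0=\sum_{i\in I}W_i,\qquad W_i=\big(\sqrt{p_{i1}}-\sqrt{p_{i2}}\big)^2 .
\]
Condition (a) holds because $|r_i|\le|\nabla L|/|u_i|$, $|u_i|\ge c\sqrt\la$, and $W-W_0=O(|r|/\sqrt\la)$.

For (b), take the scalar product of $\xi_i/|r|=h_i+\rho_i(u_{i2},u_{i1})+O(|\rho-e|)+o(1)$ with the unit vector $(u_{i1},-u_{i2})/|u_i|$. Since $p_{i1}+p_{i2}=W_i+2\sqrt{p_{i1}p_{i2}}\le W_0+\ell_N$, this gives
\[
C\big(\chi+|\rho-e|^2\big)+o(1)\ \ge\ \sum_i\Big(\frac{p_{i1}-p_{i2}}{p_{i1}+p_{i2}}\Big)^2\ \ge\ \sum_i\frac{W_i}{p_{i1}+p_{i2}}\ \ge\ \frac{W_0}{W_0+\ell_N}.
\]
Finally $W_0(T_N)\le h\cdot u(T_N)\le C\la$, so $Y(T_N)\le C/\Lambda\le\eps$ for large $\Lambda$.

The lemma gives $W_0(\infty)=o(\sqrt\la)$. As $p_{i1}p_{i2}\ge c\la$, we get $p_{i1}/p_{i2}\to1$. Thus $\nabla\varphi_i=(u_{i2},u_{i1})$ tends to infinity in the direction of $h_i$. The rescaling and Schur complement argument at the end of Appendix C now gives $\la^2\K(\infty)^{-1}\to\mathbf C_*$. \qed

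\head{Appendix E. \ Proof of Proposition 2.4}

\medskip\noindent{\it The points.} First take all weights equal to one. For finitely supported distributions put
\[
\langle\nu,\nu'\rangle=\E\big[\psi_\nu\psi_{\nu'}+\nabla\psi_\nu\cdot\nabla\psi_{\nu'}\big],\qquad \psi_\nu(w,b)=\nu\big(\tanh(w\cdot\bx+b)\big).
\]
This is an inner product by Appendix A, and $G$ is a Gram matrix for it. Let $\phi_\bx$ be the functional $q\mapsto\mathcal Dq(\bx)$, and put $F_\nu(\bx)=\langle\nu,\phi_\bx\rangle$. For $\bx\ne\bx'$, the Gaussian pair $(w\cdot\bx+b,\ w\cdot\bx'+b)$ is nondegenerate. Conditioning on it moves the dependence on $\bx$ into a Gaussian density and polynomial factors with analytic coefficients. So the smooth function $F_\nu$ is real analytic off the support of $\nu$. Similarly, $\|\phi_\bx\|^2$ is real analytic.

We claim that $F_\nu\not\equiv0$ if $\nu\ne0$. The function $k(\bx)=\langle\nu,\delta_\bx\rangle$ is nonzero, because $\nu(k)=\|\nu\|^2$. This settles the case $\mathcal Dq=q$. For $\mathcal Dq=q_x$, write
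\[
k(\bx)=\E\big[c_0\tanh(w\cdot\bx+b)+(c_1\cdot\bx+c_2)\tanh'(w\cdot\bx+b)\big],
\]
where the $c_l(w,b)$ are continuous and grow polynomially. As the first coordinate $x$ tends to $\pm\infty$, $k$ tends to
\[
\pm\Big(\E[c_0\operatorname{sgn}w_1]+\sqrt{2/\pi}\ \E[c_{1,1}\mid w_1=0]\Big).
\]
These limits are opposite, so $F_\nu=k_x\equiv0$ would force $k\equiv0$. This proves the claim.

Fix $i\in I$, $j\in B$, and all interior points except $\bx_l=\bx$, where $l\ne i$. Let a prime denote projection onto the orthogonal complement of $\{\phi_{\bx_m}:m\ne l\}$. Let $\nu$ and $\beta$ be the functionals of $v_i$ and $v_j$. Then
\[
\|\phi_\bx'\|^2H_{lj}=F_{\beta'}(\bx),\qquad \|\phi_\bx'\|^2S_{ij}=\langle\nu',\beta'\rangle\|\phi_\bx'\|^2-F_{\nu'}(\bx)F_{\beta'}(\bx).
\]
Both right-hand sides are analytic on the connected complement of a finite set, and the first is not identically zero.

Suppose that the second vanishes identically. At $\bx=\bx_i$, the function $\|\phi_\bx'\|^2$ vanishes and has a positive definite quadratic part. The quadratic part of $F_{\nu'}F_{\beta'}$ there is a product of two linear forms, which is not definite because $d\ge2$. So $\langle\nu',\beta'\rangle=0$ and $F_{\nu'}F_{\beta'}\equiv0$, contradicting the claim. The same argument applies when $\nu$ is a boundary functional.

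Hence, for almost all points, the columns of $H$ and $S$ indexed by $B$ have no zero entry. In particular every $S_{JJ}$ is irreducible.

\smallskip\noindent{\it The weights.} Write $S^1,H^1$ for the matrices with unit weights. Let $e$ be an eigenvector of $S_{JJ}$ with eigenvalue $\mu$, let $y_l=\sqrt{\omega_l}\,e_l$, and let $U$ be the support of $y$. Then
\[
\omega_l=\mu\,y_l/(S^1y)_l\qquad(l\in U).
\]
If $y$ is confined to a given proper subspace of $\R^U$, these weights are a smooth function of at most $|U|-1$ parameters, namely $\mu$ and the direction of $y$. They therefore lie in a null set. If $U\ne J$, the equations $(S^1y)_l=0$ for $l\in J\setminus U$ define such a subspace, by irreducibility. This proves the proposition. \qed

\smallskip\noindent{\it Condition {\rm(N$'$)} when $\mathcal Bq=q$.} For $l\in I$ and $j\in B$, the two components of $H^1_{lj}$ are analytic in $\bx_l$ off a finite set. At $\bx_l=\bx_j-(\eta,0)$, Taylor's formula shows that they equal $(1,\eta)+O(\eta^2)$. So neither vanishes, for almost all points. Each scalar equation in $H^1y=0$ then defines a proper subspace of $\R^U$ for every nonempty $U\subset B$. By the preceding paragraph, for almost all weights $He$ has no zero entry for any eigenvector $e$ of $S_{BB}$. This also excludes multiple eigenvalues. \qed

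\end{document}
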